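# Best-Fit Kernels on Few Samples: Positive Definiteness from a Single Lower Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the use of transformation-invariant support-vector machines (SVMs) on small training sets, this paper gives a short proof of the theorem of Liu, Kumar, Zhou and Liu that the best-fit translation-invariant kernel is positive definite with high probability on a small Gaussian sample. We work with distances instead of inner products. A transformation can make two samples similar only by bringing them close, and the probability that a squared distance is small follows from the inequality $e^{-x}\le 1-x+x^2/2$. This replaces the sub-exponential calculus of the original proof. The argument covers the full original range of sample sizes and shows that the assumption on the largest eigenvalue of the covariance is unnecessary. It also gives the companion results for polynomial and rotation-invariant kernels.

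## 1 Introduction

When training data is scarce, it helps to build known invariances into the classifier. The *best-fit* kernel does so by scoring a pair of images at their most favorable alignment. This kernel is indefinite in general, so the resulting SVM training problem need not be convex.

Liu, Kumar, Zhou and Liu [1] showed that this difficulty disappears with high probability for Gaussian samples, provided there are few of them relative to the dimension. Their proof bounds the inner product of one sample with every translate of another. Such an inner product is an indefinite quadratic form in Gaussian variables, whose tail has a Gaussian regime and an exponential regime. They compute its moment generating function, track both regimes, and restrict the spectrum of the covariance so as to stay in the first.

We show that these steps can be avoided. For an orthogonal matrix $T$,

$$
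(Tx)^\top y=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\tfrac12\|Tx-y\|^2. \tag{1}
$$

The first two terms do not depend on $T$, so a variance bound suffices for them. Only the last term enters the union bound over transformations, and it is a sum of squares with a *minus* sign. We therefore need only the lower tail of a sum of squares, which obeys a Gaussian bound at every scale.

### 1.1 Background

Laurent and Massart [2, Lemma 1] showed that the lower tail of a nonnegative Gaussian quadratic form is controlled by the Frobenius norm alone, whereas its upper tail also involves the largest eigenvalue. Maurer [3] gave an elementary lower-tail bound for any sum of independent nonnegative variables. Our Lemma 2 is a special case of his inequality, and we include its proof. Beyond this lemma, the main argument uses a union bound, Markov's inequality and Cauchy–Schwarz.

### 1.2 Related Work

The relevant studies concern the definiteness of best-fit kernels and their relation to distances.

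**Definiteness of Best-Fit Kernels.** The closest work is [1], which contains the only earlier proof of the theorem that we know of. We retain its plan of showing that the Gram matrix is nearly diagonal, its union bound over the group, and its use of Schur products for polynomial kernels. Mixon and Qaddura [4] characterize the compact groups for which the kernel is positive definite on *every* sample. Bardou et al. [5] handle indefiniteness by projecting the Gram matrix onto the positive semidefinite cone. Our concern is the unmodified kernel on a random sample.

**Inner Products and Distances.** Cahill et al. [6] study the same kernel under the name *max filtering*. Their Lemma 2(f) uses (1) to relate it to the distance between orbits. Controlling an inner product through the lengths of a sum and a difference is also standard in the analysis of random projections, e.g., [7]. Thus neither the identity nor the tail bound is new. Our contribution is to combine them so that no exponential upper-tail estimate is needed.

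## 2 Best-Fit Kernels on Random Samples

Throughout, $X_1,\dots,X_n\in\mathbb R^m$ are the samples, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. In [1], a kernel is called positive definite when its Gram matrix on the samples is positive semidefinite. We will obtain strict definiteness.

### 2.1 Orthogonal Groups and Their Best-Fit Kernels

Let $\mathcal G$ be a finite group of orthogonal $m\times m$ matrices. For an everywhere convergent power series $\phi(t)=\sum_{k\ge0}c_kt^k$ with all $c_k\ge0$, define

$$
K_{\mathcal G,\phi}(x,y):=\max_{T\in\mathcal G}\phi\big((Tx)^\top y\big).
$$

We write $K_{\mathcal G,linear}$ when $\phi(t)=t/m$, and $K_{\mathcal G,poly}$ when $\phi(t)=(1+\gamma t/m)^d$. The following facts are standard; compare [1, Lemma 1] and [6, Lemma 2].

**Lemma 1.** *The kernel $K_{\mathcal G,\phi}$ is symmetric, and $K_{\mathcal G,\phi}(x,x)=\phi(\|x\|^2)$.*

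*Proof.* We have $(Tx)^\top y=(T^{-1}y)^\top x$, and inversion permutes $\mathcal G$. Since $|(Tx)^\top x|\le\|x\|^2$ and $c_k\ge0$, the maximum on the diagonal is attained at $T=I$. ∎

*The Translation Group:* For images with $m=m_1m_2$ pixels, let $\mathcal G_{trans}$ consist of the cyclic shifts in the two coordinate directions. These are $m$ permutation matrices. The kernels $K_{TI,best,linear}$ and $K_{TI,best,poly}$ of [1] are $K_{\mathcal G_{trans},linear}$ and $K_{\mathcal G_{trans},poly}$.

### 2.2 Positive Definiteness of Best-Fit Kernels

**Assumption 1.** The samples are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\ne0$. We denote the vector of eigenvalues of $\Sigma$ by $\lambda$.

The corresponding assumption in [1] also requires

$$
\|\lambda\|_2/\|\lambda\|_\infty\ge\tfrac12(\ln m)^{(1+\epsilon)/2}. \tag{2}
$$

Our theorems do not need this condition.

**Example 1.** Let $\lambda=(1,m^{-1/2},\dots,m^{-1/2})$, so that the data has one dominant direction. Then $\|\lambda\|_2/\|\lambda\|_\infty<\sqrt2$, and (2) fails for large $m$. Since $\|\lambda\|_1/\|\lambda\|_2\ge\sqrt{m/2}$, the next theorem still allows $\sqrt m$ samples up to a logarithmic factor.

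**Theorem 1.** *Let $L:=\|\lambda\|_1/(2n\|\lambda\|_2)$. Under Assumption 1, the Gram matrix of $K_{\mathcal G,linear}$ is strictly positive definite with probability at least*

$$
1-\frac{2}{L^2}-n^2|\mathcal G|\,e^{-L^2/6}. \tag{3}
$$

*In particular, suppose that $|\mathcal G|\le m$, as holds for $\mathcal G_{trans}$, and that for a fixed $\epsilon>0$,*

$$
n\le\frac{\|\lambda\|_1}{2\|\lambda\|_2(\ln m)^{(1+\epsilon)/2}}. \tag{4}
$$

*Then this probability tends to one as $m\to\infty$.*

*Outline of proof.* By Markov's inequality, the squared lengths $\|X_i\|^2$ are close to $\|\lambda\|_1$ on average. By the lower-tail bound, none of the numbers $\frac12\|TX_i\pm X_j\|^2$ with $i<j$ falls much below $\|\lambda\|_1$. Expanding these squares shows that the Gram matrix is close to a positive multiple of the identity. Appendices A and B contain the complete argument. ∎

The second assertion contains Theorem 1 of [1], with the same bound on $n$. Polynomial kernels require no further probabilistic estimate.

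**Theorem 2.** *Under Assumption 1, with probability at least (3), the Gram matrices of all the kernels $K_{\mathcal G,\phi}$ are simultaneously positive semidefinite, and strictly positive definite for nonconstant $\phi$. In particular, this applies to $K_{\mathcal G,poly}$ for all $\gamma\ge0$ and $d\in\mathbb N$.*

The proof is in Appendix C. This contains Theorem 2 of [1] and removes its additional hypothesis $\|\lambda\|_\infty\le1$.

**Remark.** The exponent $\epsilon$ can be exchanged for a constant. If $|\mathcal G|\le m$ and $n\le\|\lambda\|_1/(8\|\lambda\|_2\sqrt{\ln m})$, then $L\ge4\sqrt{\ln m}$ and $n^2\le m$. Hence (3) is at least $1-1/(8\ln m)-m^{-2/3}$.

### 2.3 Comparison with the Original Proof

| Step | Proof in [1] | This proof |
|---|---|---|
| Diagonal entries | Sub-exponential parameters and a two-regime tail bound | A variance |
| Off-diagonal entries | Moment generating function of a Gaussian bilinear form and a two-regime tail bound | Identity (1) and $e^{-x}\le1-x+x^2/2$ |
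| Spectral condition (2) | Selects the Gaussian regime | Not needed |
| Definiteness | Gershgorin's theorem | Cauchy–Schwarz |

There is one further difference. Step (c) in Appendix B of [1] reduces every translation to the identity by appealing to translation invariance of the distribution. That invariance is not among the hypotheses, and the variance $\operatorname{tr}(T\Sigma T^\top\Sigma)$ of $(TX_i)^\top X_j$ generally depends on $T$. The step therefore needs an additional estimate that is uniform in $T$. In our argument, uniformity follows from the triangle inequality for $\|\cdot\|_F$.

Using only a variance for the diagonal makes (3) converge slowly. The theorem in [1] states no rate, but its proof displays a faster one. Appendix D recovers that order of decay under (2).

### 2.4 Rotation-Invariant Kernels

Rotations are modeled in [1] by cyclic shifts of the $m_2$ sectors of a polar grid. They form a group of $m_2\le m$ permutation matrices, so Theorems 1 and 2 apply directly. This proves the rotation-invariant statement [1, Lemma 2].

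## 3 Concluding Remarks

Best-fit kernels are positive definite on small Gaussian samples because the samples have nearly equal lengths and no transformation brings one close to another or to its negative. The second property is a lower-tail statement. Working with it directly shortens the proof and removes the spectral condition.

## References

[1] T. Liu, P. R. Kumar, R. Zhou and X. Liu. Learning from few samples: Transformation-invariant SVMs with composition and locality at multiple scales. *NeurIPS*, 2022. arXiv:2109.12784.

[2] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

[3] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

[4] D. G. Mixon and Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156, 2022.

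[5] A. Bardou, A. Gonon, A. Ahadinia and P. Thiran. Symmetry-aware Bayesian optimization via max kernels. *ICLR*, 2026. arXiv:2509.25051.

[6] J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

[7] R. I. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63:161–182, 2006.

[8] I. Schur. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik*, 140:1–28, 1911.

## A Supporting Lemma

**Lemma 2** (cf. [2, 3]). *Let $W\sim\mathcal N(0,C)$, where $\operatorname{tr}C=s$ and $\|C\|_F\le f$ with $f>0$. Then $\mathbb E(\|W\|^2-s)^2\le2f^2$, and for $t>0$,*

$$
\mathbb P\big(\|W\|^2\le s-t\big)\le e^{-t^2/(6f^2)}.
$$

*Proof.* Let $\mu_p\ge0$ be the eigenvalues of $C$. Then $\|W\|^2$ has the law of $\sum_p\mu_pg_p^2$, with independent standard normal $g_p$. Since $\mathbb Eg_p^4=3$, its mean is $s$ and its variance is $2\sum_p\mu_p^2\le2f^2$.

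For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence, for $\theta>0$,

$$
\mathbb Ee^{-\theta\mu_pg_p^2}\le1-\theta\mu_p+\tfrac32\theta^2\mu_p^2\le e^{-\theta\mu_p+\frac32\theta^2\mu_p^2}.
$$

By Markov's inequality and independence,

$$
\mathbb P\big(\|W\|^2\le s-t\big)\le e^{\theta(s-t)}\,\mathbb Ee^{-\theta\|W\|^2}\le e^{-\theta t+\frac32\theta^2f^2}.
$$

Take $\theta=t/(3f^2)$. ∎

## B Proof of Theorem 1

Put

$$
s:=\|\lambda\|_1=\operatorname{tr}\Sigma,\qquad f:=\|\lambda\|_2=\|\Sigma\|_F,\qquad \delta:=\frac{s}{2n}=Lf,\qquad a_i:=\|X_i\|^2-s.
$$

By Lemma 2, the vector $a=(a_1,\dots,a_n)$ satisfies $\mathbb E\|a\|^2\le2nf^2$. So Markov's inequality gives

$$
\sqrt n\,\|a\|<s/2 \tag{5}
$$

except with probability at most $8n^2f^2/s^2=2/L^2$.

For $i<j$ and $T\in\mathcal G$, the vector $(TX_i\pm X_j)/\sqrt2$ is centered Gaussian with covariance $\frac12(T\Sigma T^\top+\Sigma)$. This matrix has trace $s$ and, by the triangle inequality, Frobenius norm at most $f$. Lemma 2 and a union bound give

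$$
\tfrac12\|TX_i\pm X_j\|^2>s-\delta\quad\text{for all } i<j,\ T\in\mathcal G \text{ and both signs,} \tag{6}
$$

except with probability at most $n^2|\mathcal G|e^{-L^2/6}$.

Suppose that (5) and (6) hold. The left side of (6) equals $s+\frac12(a_i+a_j)\pm(TX_i)^\top X_j$, so

$$
|(TX_i)^\top X_j|<\tfrac12(a_i+a_j)+\delta\quad\text{for all } i<j,\ T\in\mathcal G. \tag{7}
$$

Let $B$ be $m$ times the Gram matrix. By Lemma 1, $B$ is symmetric and $B_{ii}=s+a_i$. Together with (7), this shows that for all $i,j$, the $(i,j)$ entry of $B-sI$ has absolute value at most $\frac12(|a_i|+|a_j|)+\delta$. For a unit vector $v\in\mathbb R^n$, Cauchy–Schwarz gives $\sum_i|v_i|\le\sqrt n$ and $\sum_i|v_i||a_i|\le\|a\|$. Therefore

$$
v^\top Bv\ \ge\ s-\sum_{i,j}|v_i||v_j|\big(|a_i|+\delta\big)\ \ge\ s-\sqrt n\,\|a\|-n\delta\ >\ 0, \tag{8}
$$

by (5) and $n\delta=s/2$. This proves (3).

Finally, (4) says that $L^2\ge(\ln m)^{1+\epsilon}$. For $m\ge3$ it also gives $n\le s/f\le\sqrt m$. When $|\mathcal G|\le m$, the failure probability is thus at most

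$$
\frac{2}{(\ln m)^{1+\epsilon}}+m^2e^{-(\ln m)^{1+\epsilon}/6}\longrightarrow0. \qquad ∎
$$

## C Proof of Theorem 2

Suppose that (5) and (6) hold, and fix $\phi$. For each $i<j$, choose $T_{ij}\in\mathcal G$ maximizing $\phi((TX_i)^\top X_j)$. Let $B$ be the symmetric matrix with $B_{ii}=\|X_i\|^2$ and $B_{ij}=(T_{ij}X_i)^\top X_j$ for $i<j$. Since (7) holds for every $T$, the calculation (8) shows that this $B$ is also strictly positive definite.

By Lemma 1, the Gram matrix of $K_{\mathcal G,\phi}$ is

$$
\big(\phi(B_{ij})\big)_{i,j}=c_0\mathbf 1\mathbf 1^\top+\sum_{k\ge1}c_kB^{\circ k},
$$

where $B^{\circ k}$ is the entrywise $k$-th power. The Schur product theorem [8] states that an entrywise product of strictly positive definite matrices is strictly positive definite. Hence the sum is positive semidefinite, and it is strictly positive definite if $c_k>0$ for some $k\ge1$. The events (5) and (6) do not depend on $\phi$, so the conclusion holds for all $\phi$ at once. ∎

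## D Extensions

The proofs above do not use this section.

**Faster convergence under (2).** Put $\ell:=(\ln m)^{(1+\epsilon)/2}$, and assume (2), (4) and $|\mathcal G|\le m$. Lemma 1 of [2] states that, for $x>0$, each of the events

$$
a_i\ge2f\sqrt x+2\|\lambda\|_\infty x\qquad\text{and}\qquad a_i\le-2f\sqrt x
$$

has probability at most $e^{-x}$. Take $x=\ell^2/16$. Since $\|\lambda\|_\infty\le2f/\ell$, both thresholds have absolute value at most $\frac34f\ell<\delta$. Thus all $|a_i|<\delta$, and hence (5) holds, except with probability at most $2ne^{-\ell^2/16}$. For $m\ge3$, the failure probability in both theorems is then at most

$$
2\sqrt m\,e^{-\ell^2/16}+m^2e^{-\ell^2/6}=\exp\big(-\Omega((\ln m)^{1+\epsilon})\big).
$$

Up to the constant in the exponent, this is the rate displayed in the proof in [1].

**Independent non-Gaussian features.** It is remarked in [1] that independent features may be sub-Gaussian instead of normal. Fourth moments are enough. Suppose that $\mathcal G$ consists of permutation matrices and that the samples are i.i.d. with independent centered coordinates. Let the $p$-th coordinate have variance $\lambda_p$ and fourth moment at most $\kappa\lambda_p^2$.

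Then $\mathbb Ea_i^2\le\kappa f^2$. The vector $W=(TX_i\pm X_j)/\sqrt2$ has independent coordinates and $\mathbb E\|W\|^2=s$. The inequality $(u\pm w)^4\le8(u^4+w^4)$ gives $\sum_p\mathbb EW_p^4\le4\kappa f^2$. The tail calculation in Lemma 2 therefore applies with $W_p^2$ in place of $\mu_pg_p^2$ and $4\kappa f^2$ in place of $3f^2$. Both theorems hold with (3) replaced by

$$
1-\frac{\kappa}{L^2}-n^2|\mathcal G|\,e^{-L^2/(8\kappa)}.
$$
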